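\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\alg}[1]{\textsf{#1}}
\DeclareMathOperator{\vol}{vol}

\title{\bf FedNR: The Exact Communication Cost of\\ Newton-Type Convergence in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \alg{FedNL} methods of Safaryan et al.\ (2021) learn Hessians from compressed messages and converge superlinearly. We determine how fast \emph{any} method can converge in their local setting. For every dimension $d$ and every schedule of bit budgets, the answer follows from one rule. A round can at most double the number of correct digits, and gaining $g$ digits costs each device
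$$dg+\tfrac{d(d+1)}{2}(g-c)_+\quad\text{bits},$$
where $c$ is the largest earlier gain, or the accuracy of the initial Hessians if that is larger. The coefficients are exact: our upper and lower bounds differ by a logarithmic number of bits per coordinate.

A simple deterministic method, Federated Newton Refine (\alg{FedNR}), attains the upper bound. The lower bound holds for all randomized protocols, with unlimited local computation and free downlink. It rests on a new entropy inequality for symmetric linear systems.

With $d$ floats of $\log\frac1\varepsilon$ bits per round, $(1+o(1))(\sqrt d+\log\log\frac1\varepsilon)$ rounds are necessary and sufficient at high accuracy, compared with $O(\sqrt{d\log(1/\varepsilon)})$ for \alg{FedNL}. When the precision of a float grows with the accuracy, we find the exact number of floats that each order of convergence requires. This settles the ``Newton Triangle'' for finite-precision messages.
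\end{abstract}

\section{Introduction}

We study the communication needed to solve the federated problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
in which each of $n$ devices knows only its own loss $f_i$ and exchanges messages with a server. Logarithms are in base $2$. A point $x$ has $a$ \emph{correct digits} if $\|x-x^*\|\le2^{-a}$, where $x^*$ solves \eqref{eq:prob}. We write
$$N:=\frac{d(d+1)}2,\qquad D:=N+d$$
for the number of entries in a Hessian, and in a Hessian and a gradient together.

\subsection{Newton-type methods with compression}
Near $x^*$, Newton's method doubles the number of correct digits in each round, but every device uploads $D$ numbers per round. \citet{NL} and \citet{FedNL} showed that superlinear convergence survives with only $O(d)$ numbers per round, because the Hessians can be learned gradually. Later methods send Hessian columns \citep{Liu} or quantized eigenvectors \citep{QSHED}.

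\subsection{Towards an optimal rate}
These results are upper bounds. To ask whether they are optimal one has to limit the precision of messages, since one exact real number can encode a whole Hessian. We therefore count bits. The classical bound of $\Omega(d\log\frac1\varepsilon)$ bits \citep{TL} says nothing about rounds if a round can carry one full-precision vector. The round lower bounds of \citet{AS} restrict the operations that devices may perform, and exclude quantized Hessians.

\subsection{Desiderata for a complexity theory}
We would like a description of the best possible rate that
\begin{itemize}
\item[{[ap]}] applies to \emph{all protocols}, whatever the devices compute and however they encode it,
\item[{[sc]}] covers every \emph{schedule} of message lengths, and hence both fixed and growing precision,
\item[{[ex]}] is \emph{exact}, because constant factors in message length change the order of convergence,
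\item[{[im]}] is attained by an \emph{implementable method}, for heterogeneous and non-quadratic losses.
\end{itemize}
\begin{quote}\em
If each device may upload $B_1,\dots,B_k$ bits in rounds $1,\dots,k$, how many digits of $x^*$ can the server learn?
\end{quote}
We give an answer with all four properties.

\section{Contributions}

\subsection{The \alg{FedNL} framework of \citet{FedNL}}
In \alg{FedNL}, device $i$ and the server share an estimate of the local Hessian. The device compresses the error of this estimate, and the server takes a Newton-type step with the averaged estimates. For strongly convex $f$ with Lipschitz Hessians, a good initialization and $O(d)$ floats per round, the reported complexity is $O(\sqrt{d\log(1/\varepsilon)})$ rounds.

The authors place their method inside a \emph{Newton Triangle} formed by three goals: $O(d)$ communication, implementability, and a quadratic rate. Newton's method misses the first goal. Newton Star, which uses $\nabla^2f(x^*)$, misses the second. Newton Zero, which uses $\nabla^2f(x^0)$, misses the third.

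\subsection{Questions left open by this framework}
The triangle is an observation about three methods. It does not say whether a fourth method could meet all three goals, or what the best compromise is. Nor is it clear that gradients and Hessians are the right things to send. A device with unlimited computing power might have much better messages.

\subsection{Our results}
We define an explicit recursion $\cA_k$ (Definition~\ref{def:law}) and prove that it gives the optimal number of digits. Our method \alg{FedNR} attains it (Theorem~\ref{th:up}), and no protocol exceeds it (Theorem~\ref{th:low}), up to logarithmically many bits per coordinate. Section~\ref{sec:triangle} deduces the optimal number of rounds at fixed precision (see Table~\ref{tab}) and the optimal order of convergence at growing precision. Appendix~\ref{app:rel} discusses related work and the origins of our techniques.

\begin{table}[h]\centering\small
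\caption{Local round complexity with $O(d)$ floats of $\ell=\log\frac1\varepsilon$ bits per device and round. The last two rows are for exactly $d$ floats and $\ell\gg\sqrt d\log d$.}\label{tab}
\begin{tabular}{|l|c|}\hline
Method & Rounds\\\hline
Newton, with each Hessian spread over $O(d)$ rounds & $O(d\log\ell)$\\
\alg{FedNL}, linear rate \citep{FedNL} & $O(\ell)$\\
\alg{FedNL}, superlinear rate \citep{FedNL} & $O(\sqrt{d\ell})$\\\hline
\alg{FedNR} (this work) & $(1+o(1))(\sqrt d+\log\ell)$\\
Lower bound for all protocols (this work) & $(1-o(1))(\sqrt d+\log\ell)$\\\hline
\end{tabular}
\end{table}

\section{Federated Newton Refine}\label{sec:method}

\subsection{Problems and protocols}
As in \citet{FedNL}, $f$ is $\mu$-strongly convex and the local Hessians are $L_*$-Lipschitz in the spectral norm. Replacing $f_i(x)$ by $L_*^2\mu^{-3}f_i(\mu x/L_*)$, we may take $\mu=L_*=1$.

\begin{assumption}[The class $\cF(a_0,c_0)$, where $0\le c_0\le a_0$]
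The function $f$ is $1$-strongly convex and each $\nabla^2f_i$ is $1$-Lipschitz. All parties know a point $x^0$, vectors $v_i^0$ and symmetric matrices $\mH_i^0$ such that, for all $i$,
$$\|\nabla f(x^0)\|\le2^{-a_0},\qquad\|\nabla f_i(x^0)-v_i^0\|\le2^{-a_0},\qquad\|\nabla^2f_i(x^0)-\mH_i^0\|\le2^{-c_0}.$$
\end{assumption}

We assume neither similarity of the $f_i$ nor a bound on the condition number. If only $\|\nabla f_i(x^0)\|\le G$ and $\|\nabla^2f_i(x^0)\|\le L$ are known, with $G,L\ge1$, rounding produces $v_i^0$ and $\mH_i^0$ at a one-time cost of $da_0+Nc_0+O(d\log(2dG)+N\log(2dL))$ bits.

\begin{definition}[Protocols]
A protocol with budgets $B=(B_1,B_2,\dots)$ runs in rounds. In round $t$, all devices simultaneously send messages from a fixed set of size at most $2^{B_t}$. The message of device $i$ is any measurable function of $f_i$, of all earlier messages of all devices, and of shared randomness. The output $x^k$ is a measurable function of the first $k$ rounds of messages and of the randomness.
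\end{definition}

\subsection{The cost of a digit}
Suppose that $x^*$ is known to $a$ digits and the Hessians to $c$ digits. For a Newton-type step to gain $g$ digits, we need $g$ more digits of each gradient coordinate, and Hessians accurate to $g$ digits. This costs $dg+N(g-c)_+$ bits. The Taylor remainder also imposes $g\le a$. Taking the largest affordable $g$ gives the following recursion.

\begin{definition}\label{def:law}
For $0\le c_0\le a_0$ and $B_t\ge0$, let $\cA_k(a_0,c_0,B):=a_k$, where
\begin{equation}\label{eq:law}
g_t=\min\Big\{\frac{B_t}{d},\ \frac{Nc_{t-1}+B_t}{N+d},\ a_{t-1}\Big\},\qquad a_t=a_{t-1}+g_t,\qquad c_t=\max\{c_{t-1},g_t\}.
\end{equation}
\end{definition}

The function $\cA_k$ is positively homogeneous, and nondecreasing in each argument. Moreover,
\begin{equation}\label{eq:basic}
g_t\le c_t\le a_{t-1},\qquad dg_t+N(c_t-c_{t-1})\le B_t.
\end{equation}
The last relation is an equality whenever one of the first two terms attains the minimum in \eqref{eq:law}.

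\subsection{Refining gradients and Hessians}
Our only compressor is \emph{bisection}. If a device and the server know that a number lies in an interval, the device sends one bit saying which half contains it. Both then keep that half, and use its center as the estimate. Algorithm~\ref{alg} thus spreads its bits evenly over all Hessian entries. It predicts each gradient with the learned Hessian, as \alg{FedNL-BC} does \citep{FedNL}, so that known digits are not sent again.

The parameters come from \eqref{eq:law}:
$$\lambda:=\log d+10,\qquad\rho_k:=2^{-a_k-k-\lambda},\qquad q_k:=\lceil g_k+\tfrac12\log d+3\rceil,\qquad P_k:=\lfloor N(c_k-c_0)\rfloor.$$

\begin{algorithm}[H]
\caption{\alg{FedNR} (Federated Newton Refine), round $k\ge1$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization (once):} $x^0,v_i^0,\mH_i^0$; a radius $R_e=2^{-c_0-\lambda}$ for each upper triangular entry $e$
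\FOR{each device $i$ in parallel}
\STATE Bisect each coordinate of $\nabla f_i(x^{k-1})$ $q_k$ times, from center $v_i^{k-1}$ and radius $\rho_{k-1}$, to get $\hat v_i^k$
\STATE Make $P_k-P_{k-1}$ bisections of entries of $\nabla^2f_i(x^{k-1})$, from centers $\mH_i^{k-1}$ and radii $R_e$, continuing a fixed cyclic order of the $N$ entries, to get $\mH_i^k$ and new radii $R_e$
\ENDFOR
\STATE \textbf{on} server: form the averages $\hat v^k$ and $\mH^k$, and broadcast any $s^k$ with $\|\mH^ks^k+\hat v^k\|\le\rho_k/2$
\STATE \textbf{on} server and devices: $x^k=x^{k-1}+s^k$,\quad $v_i^k=\hat v_i^k+\mH_i^ks^k$,\quad $R_e\leftarrow R_e+2\rho_{k-1}$
\end{algorithmic}
\end{algorithm}

\subsection{Local convergence theory}
\begin{theorem}\label{th:up}
Let $0\le c_0\le a_0$ and let $B$ be any budgets. On every problem in $\cF(a_0+\lambda,c_0+\lambda)$, \alg{FedNR} uploads at most $B_k+\lambda d$ bits per device in round $k$, and
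$$\|x^k-x^*\|\le2^{-\cA_k(a_0,c_0,B)}\qquad\text{for all }k\ge0.$$
\end{theorem}

The downlink is cheap as well. If $\nabla^2f\preceq L\mI$, a rounded Newton step of $dg_k+O(d\log(2dL))$ bits is an admissible $s^k$.

\section{A Matching Lower Bound for All Protocols}\label{sec:low}

From now on, $C$ denotes an absolute constant that may change from line to line.

\begin{theorem}\label{th:low}
Let $n\ge2$, $d,k\ge1$ and $0\le c_0\le a_0$, and let $B$ be any budgets. Put
$$M:=nd(k+1)\big(2+a_0+\max_{t\le k}B_t\big),\qquad\Lambda:=C\log M.$$
For every protocol with budgets $B$ there is a problem in $\cF(a_0,c_0)$, with smooth losses satisfying $\mI\preceq\nabla^2f_i\preceq3\mI$, on which
$$\|x^k-x^*\|>2^{-\cA_k(a_0+\Lambda,\;c_0+\Lambda,\;B+\Lambda d)}\qquad\text{with probability at least }\tfrac34.$$
Here $B+\Lambda d$ is the sequence $(B_t+\Lambda d)_t$.
\end{theorem}

The two theorems have the following consequences.
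\begin{itemize}
\item \emph{The recursion is exact.} Take $\Lambda\ge\lambda$ and $\delta\in(0,1)$. If $c_0$ and all $B_t/d$ are at least $\Lambda/\delta$, then by homogeneity the optimal number of digits lies within a factor $1\pm\delta$ of $\cA_k(a_0,c_0,B)$.
\item \emph{Hessian learning is optimal.} In this regime, local solves, higher derivatives, randomization and arbitrary encodings do not even improve the leading constant.
\item \emph{Constant bandwidth has a closed form.} If $B_t\equiv B$, $c_0=0$ and $a_0\ge B/d$, then $g_t=\frac Bd(1-(N/D)^t)$, so
$$\cA_k=a_0+\frac Bd\Big[k-\frac{d+1}2\Big(1-\Big(\frac{d+1}{d+3}\Big)^k\Big)\Big].$$
The total gain is about $Bk^2/d^2$ for $1\ll k\ll d$, and about $Bk/d$ for $k\gg d$.
\end{itemize}

\subsection{An entropy inequality}
The difficult term in \eqref{eq:law} is the middle one. We obtain it by showing that \emph{one device cannot know much more about the solution than another}, unless it has learned a lot about the other's loss.

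Describe a quadratic loss $\langle b,x\rangle+\frac12\langle\mA x,x\rangle$ by $\theta=(b,\mA)\in\R^D$, listing the upper triangular entries of $\mA$. The sum of two such losses has the minimizer
$$X(\theta,\theta'):=-(\mA+\mA')^{-1}(b+b').$$
Call two boxes $\Theta,\Theta'\subset\R^D$ \emph{$\kappa$-admissible} if, on $\Theta\times\Theta'$, we have $\mI\preceq\mA+\mA'\preceq\kappa\mI$ and the range of $X$ has diameter at most $1$. Let $h$ denote differential entropy and $I$ mutual information.

\begin{theorem}\label{th:ent}
Let $(\theta,\theta')$ have a bounded density on a $\kappa$-admissible pair of boxes. Let $X=X(\theta,\theta')$, and let $T$ be a random variable with finitely many values. Suppose that $h(X\mid\theta,T)$ and $h(X\mid\theta',T)$ are at least $-\Gamma$, where $\Gamma\ge2d$. Then
$$\frac{d+3}2\,h(X\mid\theta,T)\ \ge\ \frac{d+1}2\,h(X\mid\theta',T)+h(\theta'\mid T)-(d+1)I(\theta;\theta'\mid T)-Cd^2\log(\kappa\Gamma).$$
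\end{theorem}

We apply this with $T$ a transcript. A device learns nothing from its own message, so the inequality bounds the receiver's knowledge after a round by the sender's knowledge before it.

\section{\alg{FedNR} and the ``Newton Triangle''}\label{sec:triangle}

A budget of $m$ floats per round has two natural meanings. In both, the bits may be used in any way.

\subsection{Fixed precision}
First let each float have $\ell=\log\frac1\varepsilon$ bits, where $\varepsilon$ is the final accuracy.

\begin{corollary}\label{cor:fixed}
Fix $n\ge2$. Let $d\to\infty$, with $d\le m\le d^2$ and $\ell/(\sqrt d\log d)\to\infty$. With $B_t\equiv m\ell$, the least number of rounds in which some protocol finds $\ell$ digits with probability at least $\frac12$, on every problem in $\cF(\lambda+1,\lambda)$, is
$$(1+o(1))\Big(\log\log\frac1\varepsilon+\frac d{\sqrt m}\Big).$$
\end{corollary}

Thus sending $d$ floats instead of $D$ costs an \emph{additive} $\sqrt d$ rounds over Newton's method, and this cost cannot be avoided.

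\subsection{Growing precision}
For orders of convergence, it is natural to let the floats in each round be as precise as the iterate they produce, as in \citet{Brent}. We say that \emph{order $p>1$ is attainable with $m$ floats} if there are $a_0$, $c_0$, $\ell_0>0$ and a protocol with $B_t=m\ell_0p^t$ such that, for every $k$ and every problem in $\cF(a_0,c_0)$, the output $x^k$ has $\ell_0p^k$ correct digits with probability at least $\frac12$.

\begin{corollary}\label{cor:order}
Let $n\ge2$, $d\ge1$ and
$$m(p):=\Big(1-\frac1p\Big)d+\Big(1-\frac1p\Big)^2\,\frac{d(d+1)}2.$$
Order $p\in(1,2]$ is attainable with $m$ floats if $m>m(p)$, and is not attainable if $m<m(p)$. No order $p>2$ is attainable with any $m$.
\end{corollary}

So in this model the three goals of the triangle are incompatible: the threshold for order $2$ is $d(d+5)/8$ floats. With $\beta d$ floats, for fixed $\beta$ and large $d$, the optimal order is $1+(1+o(1))\sqrt{2\beta/d}$.

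\appendix
\part*{Appendix}

\section{Comparison with Related Work}\label{app:rel}

\paragraph{Methods.} Quantizing gradients on shrinking grids goes back to \citet{TL}. \citet{ADA} also quantize Hessians relative to earlier estimates, and obtain a linear rate with $\widetilde O(d^2)$ bits per round. \citet{QSHED} refine quantized eigenvectors incrementally. \citet{Ghadiri} send only the ``middle bits'' in a preconditioned Richardson iteration. \citet{Liu} refresh the Hessian once every $d$ rounds, in the spirit of lazy Hessians \citep{Lazy}. Global rates with compressed Hessians are studied in \citet{Reg}. The ingredients of \alg{FedNR} are therefore familiar. Our contribution is the allocation \eqref{eq:law} and the proof that nothing does better.

\paragraph{Lower bounds.} \citet{TL}, \citet{VWW}, \citet{KA} and \citet{Ghadiri} bound the total number of bits, up to constant or logarithmic factors. \citet{AS} prove an unrestricted bound for one round, and ask for unrestricted bounds for many rounds. Theorem~\ref{th:low} answers this question sharply in the local, high-precision regime.

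\paragraph{Techniques.} Replicating one variable until a change of variables becomes possible is a device from the study of Radon-like transforms, as is our use of the Blaschke--Petkantschin formula \citep{Drury,Christ}. Conditioning on success is a known route to strong converses \citep{TW}. Step~3 of Appendix~\ref{app:plant} is a round elimination argument in the style of \citet{NW} and \citet{MNSW}.

\section{Proof of Theorem \ref{th:up}}

By \eqref{eq:basic}, the number of bits uploaded in round $k$ is
$$dq_k+P_k-P_{k-1}\le dg_k+N(c_k-c_{k-1})+d(\tfrac12\log d+4)+1\le B_k+\lambda d.$$
We prove by induction that, at the end of round $k$,
\begin{equation}\label{eq:inv}
\|\nabla f(x^k)\|\le\rho_k,\qquad\|\nabla f_i(x^k)-v_i^k\|\le\rho_k,\qquad|(\nabla^2f_i(x^k)-\mH_i^k)_e|\le R_e.
\end{equation}
The first bound gives the theorem, by strong convexity. For $k=0$, \eqref{eq:inv} is assumed.

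Suppose that \eqref{eq:inv} holds for $k-1$. Then all bisections in round $k$ start from valid intervals. Since $\rho_k=2^{-g_k-1}\rho_{k-1}$,
$$\|\hat v_i^k-\nabla f_i(x^{k-1})\|\le\sqrt d\,2^{-q_k}\rho_{k-1}\le\rho_k/4.$$
Let $\nu_t$ be the number of bisections of the entry $e$ in rounds $1,\dots,t$. The cyclic order gives $|\nu_t-(c_t-c_0)|\le1$. Just after the bisections of round $k$, using $c_t\le a_{t-1}$, we have
$$2^{\nu_k}R_e=2^{-c_0-\lambda}+\sum_{t=1}^{k-1}2^{\nu_t}\cdot2\rho_{t-1}\le2^{-c_0-\lambda}\Big(1+4\sum_{t\ge1}2^{-(t-1)}\Big)=9\cdot2^{-c_0-\lambda}.$$
Hence $R_e\le18\cdot2^{-c_k-\lambda}$, and $\|\mH_i^k-\nabla^2f_i(x^{k-1})\|\le d\max_eR_e\le2^{-g_k}/32$. In particular $\mH^k\succeq\frac{31}{32}\mI$. So an admissible $s^k$ exists, and every admissible $s^k$ satisfies
$$\|s^k\|\le\tfrac{32}{31}\big(\rho_{k-1}+\tfrac14\rho_k+\tfrac12\rho_k\big)\le2\rho_{k-1}.$$
As the Hessians are $1$-Lipschitz, the enlarged radii satisfy the third bound in \eqref{eq:inv}. Also $\rho_{k-1}\le2^{-g_k-\lambda}$, because $g_k\le a_{k-1}$. Taylor's formula now gives
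$$\|\nabla f_i(x^k)-v_i^k\|\le\frac{\rho_k}4+\frac{2^{-g_k}}{32}\|s^k\|+\frac12\|s^k\|^2\le\frac{\rho_k}4+\frac{\rho_k}8+\frac{\rho_k}8=\frac{\rho_k}2.$$
The average of the $v_i^k$ is $\hat v^k+\mH^ks^k$, whose norm is at most $\rho_k/2$. Thus $\|\nabla f(x^k)\|\le\rho_k$. \qed

\section{Proof of Theorem \ref{th:ent}}

\subsection{Auxiliary lemmas}
The entropy of a random subspace is taken relative to the rotation invariant probability measure on the Grassmannian, so it is at most $0$. The entropy of a point in a known affine subspace is taken relative to Lebesgue measure on that subspace. \emph{Copies of $X$ given $Z$} are conditionally independent samples from the law of $X$ given $Z$.

Let $\Gamma\ge2d$. Call $(X,Z)$ \emph{$\Gamma$-regular} if, given $Z$, the vector $X\in\R^d$ lies in a set of diameter at most $1$, and $h(X\mid Z)\ge-\Gamma$. For copies $X_0,\dots,X_d$ of $X$ given $Z$, let $\Delta_l\le1$ be the distance from $X_l$ to the affine hull of $X_0,\dots,X_{l-1}$. Define
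$$V_r(X\mid Z):=\E\log\vol(X_1-X_0,\dots,X_r-X_0)=\sum_{l=1}^r\E\log\Delta_l,$$
where $\vol$ is the $r$-dimensional volume of the spanned parallelepiped. Then $0=V_0\ge V_1\ge\dots\ge V_d$.

In the first lemma, the projection is allowed to be correlated with $X$.

\begin{lemma}[Projections]\label{lm:proj}
Let $(X,Z)$ be $\Gamma$-regular. Then $V_d(X\mid Z)\ge-C\Gamma$. Moreover, for any random variable $W$ and any $r\times d$ matrix $\mQ=\mQ(W)$ with orthonormal rows,
$$h(\mQ X\mid W,Z)\le V_r(X\mid Z)+Cr\log\Gamma.$$
\end{lemma}
\begin{proof}
Draw copies $X_0,\dots,X_{r-1}$ of $X$ given $Z$, conditionally independent of $(X,W)$. Let $\Delta'_l$ be the distance from $X$ to the affine hull of $X_0,\dots,X_{l-1}$. It has the same law as $\Delta_l$. The integers $j_l=\lfloor\log(1/\Delta_l')\rfloor$ satisfy $0\le j_1\le\dots\le j_r$.

Let $e_1,\dots,e_{r-1}$ be the Gram--Schmidt basis of the vectors $X_l-X_0$. Then $|\langle X-X_0,e_l\rangle|\le2^{-j_l}$, and the component of $X-X_0$ orthogonal to all the $e_l$ has norm at most $2^{-j_r}$. So $X$ lies in the ellipsoid $\mathcal E_j$ centered at $X_0$ with semi-axis $\sqrt r\,2^{-j_l}$ along $e_l$, and $\sqrt r\,2^{-j_r}$ in all remaining directions. The volume of $\mQ\mathcal E_j$ is at most the volume of the unit $r$-ball times the product of the $r$ largest semi-axes. This is at most $5^r2^{-\sum j_l}$.

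Let $\delta\in(0,\frac12]$. Mix the uniform densities on the sets $\mQ\mathcal E_j$, over all nondecreasing $j$, with weights $\prod_l(1-2^{-\delta})2^{-\delta j_l}$. The weights sum to at most $1$, and the mixture depends only on $W$, $Z$ and the copies. Conditioning on the copies does not change $h(\mQ X\mid W,Z)$. Since entropy is at most cross-entropy,
$$h(\mQ X\mid W,Z)\le-(1-\delta)\sum_l\E j_l+r\log\frac{10}\delta\le(1-\delta)V_r+r\log\frac{20}\delta.$$
Taking $\mQ=\mI$, constant $W$ and $\delta=\frac12$ gives $V_d\ge-C\Gamma$. Taking $\delta=1/\Gamma$ then gives the second claim.
\end{proof}

For $1\le r<d$, the linear Blaschke--Petkantschin formula \citep[Theorem 7.2.1]{SW} states that
$$\int_{(\R^d)^r}\varphi(w)\,dw=\frac{\omega_{d-r+1}\cdots\omega_d}{\omega_1\cdots\omega_r}\int\!\!\int_{E^r}\varphi(w)\vol(w)^{d-r}\,dw\,dE$$
for measurable $\varphi\ge0$. Here $E$ ranges over the $r$-dimensional subspaces, and $\omega_j$ is the area of the unit sphere in $\R^j$. The formula converts the density of a random tuple $w=(w_1,\dots,w_r)$ into that of $(E,w)$, where $E$ is the span of $w$, and conversely. Taking expected logarithms gives
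\begin{equation}\label{eq:BP}
h(w)=h(E)+h(w\mid E)+(d-r)\,\E\log\vol(w)+O(d^2\log2d).
\end{equation}

\begin{lemma}[Spans]\label{lm:span}
Let $(X,Z)$ be $\Gamma$-regular and $1\le r<d$. Let $X_0,\dots,X_r$ be copies of $X$ given $Z$, and let $E$ be the span of the vectors $X_l-X_0$. Then
$$h(E\mid Z)\ge r\,h(X\mid Z)-d\,V_r(X\mid Z)-Cd^2\log\Gamma.$$
\end{lemma}
\begin{proof}
Apply \eqref{eq:BP} to $w_l=X_l-X_0$, given $(X_0,Z)$. The left side is $r\,h(X\mid Z)$. Lemma~\ref{lm:proj}, with $W=(E,X_0)$ and the rows of $\mQ$ spanning $E$, gives $h(w_l\mid E,X_0,Z)\le V_r+Cr\log\Gamma$ for each $l$. Therefore
$$r\,h(X\mid Z)\le h(E\mid X_0,Z)+rV_r+(d-r)V_r+Cd^2\log\Gamma.$$
Finally, $h(E\mid X_0,Z)\le h(E\mid Z)$.
\end{proof}

\begin{lemma}[Sections]\label{lm:sec}
Let $(X,Z)$ be $\Gamma$-regular and $1\le s<d$. Let $E$ be a random $s$-dimensional subspace with $h(E\mid X,Z)>-\infty$, and let $F=X+E$. Then
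$$d\,h(X\mid F,Z)\le s\,h(X\mid Z)-h(E\mid X,Z)+Cd^2\log\Gamma.$$
\end{lemma}
\begin{proof}
The right side is at least $-d\Gamma$, so we may assume $h(X\mid F,Z)\ge-\Gamma$. Draw further copies $X_1,\dots,X_s$ of $X$ given $(F,Z)$. The vectors $X_l-X$ span $E$ almost surely. By \eqref{eq:BP}, given $(X,Z)$,
\begin{align*}
s\,h(X\mid Z)&\ge h(X_1,\dots,X_s\mid X,Z)\\
&\ge h(E\mid X,Z)+s\,h(X\mid F,Z)+(d-s)V_s(X\mid F,Z)-Cd^2\log\Gamma.
\end{align*}
Lemma~\ref{lm:proj}, applied in orthonormal coordinates on $F$, gives $V_s(X\mid F,Z)\ge h(X\mid F,Z)-Cs\log\Gamma$. Substituting this proves the claim.
\end{proof}

\subsection{Proof of the theorem}
Write $h_1=h(X\mid\theta,T)$, $h_2=h(X\mid\theta',T)$ and $V_r=V_r(X\mid\theta',T)$.

\paragraph{Step 1: replicate one device.} Draw copies $\theta^l=(b^l,\mA^l)$, $l=0,\dots,d$, of $\theta$ given $(\theta',T)$. Put
$$X_l=X(\theta^l,\theta'),\qquad u_l=X_l-X_0,\qquad U=(T,\theta^0,\dots,\theta^d).$$
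Each triple $(\theta^l,\theta',T)$ has the law of $(\theta,\theta',T)$. The $X_l$ are copies of $X$ given $(\theta',T)$, so $u_1,\dots,u_d$ are linearly independent almost surely. Conditional independence of the copies gives $I(\theta';\theta^0,\dots,\theta^d\mid T)\le(d+1)I(\theta;\theta'\mid T)$. Hence
\begin{equation}\label{eq:s1}
h(\theta'\mid U)\ge h(\theta'\mid T)-(d+1)I(\theta;\theta'\mid T).
\end{equation}

\paragraph{Step 2: use the solutions as coordinates for $\theta'$.} Fix $U$ and let $G(x)=\mA'x+b'$. The point $X_l$ determines $G(X_l)=-\mA^lX_l-b^l$. So, for $l\ge1$, the \emph{past} $X_{<l}=(X_0,\dots,X_{l-1})$ determines $G(X_0)$ and the vectors $\mA'u_j$, $1\le j<l$. Since the matrices are symmetric,
$$\big\langle(\mA^l+\mA')u_j,\,X_l-X_0\big\rangle=-\big\langle u_j,\,G(X_0)+\mA^lX_0+b^l\big\rangle\qquad(1\le j<l).$$
Let $E_l$ be the orthogonal complement of the vectors $(\mA^l+\mA')u_j$, $1\le j<l$. Thus $E_0=\R^d$ and $\dim E_l=d-l+1$ for $l\ge1$. The last display shows that the past determines the affine subspace $F_l=X_l+E_l$.

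Let the rows of $\mQ_l$ be an orthonormal basis of $E_l$. We choose it as a function of $E_l$ that agrees with a smooth local frame on each piece of a finite Borel partition of the Grassmannian. Define
$$\Phi(\theta')=(\mQ_0X_0,\dots,\mQ_dX_d)\in\R^D.$$
From $\Phi(\theta')$ we recover $X_0,\dots,X_d$ one after another. We then know the affine map $G$ at $d+1$ affinely independent points, and hence we know $\theta'$. So $\Phi$ is injective on the set where $u_1,\dots,u_d$ are independent.

\paragraph{Step 3: the Jacobian.} Let $e_1,\dots,e_d$ be the Gram--Schmidt basis of $u_1,\dots,u_d$, so that $\langle u_l,e_l\rangle=\Delta_l$. For a tangent vector $(\dot b,\dot\mA)$ at $\theta'$, use the coordinates
$$\xi_0=\dot b+\dot\mA X_0,\qquad\xi_l=\big(\langle e_j,\dot\mA e_l\rangle\big)_{j\ge l}\quad(1\le l\le d).$$
This change of coordinates is a shear followed by an orthogonal conjugation, so it preserves volume. Differentiating the equation for $X_l$ gives
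$$\dot X_l=-(\mA^l+\mA')^{-1}(\xi_0+\dot\mA u_l).$$
In particular $\|\dot X_0\|\ge\|\xi_0\|/\kappa$.

Now let $l\ge1$ and suppose that $\xi_0,\dots,\xi_{l-1}$ vanish. By symmetry, $\dot\mA e_j=0$ for all $j<l$. Then $X_{<l}$, and with it $\mQ_0,\dots,\mQ_l$, has zero derivative. Moreover, $\dot\mA u_l=\Delta_l\dot\mA e_l$ has norm $\Delta_l\|\xi_l\|$ and is orthogonal to $u_1,\dots,u_{l-1}$. It follows that $\dot X_l\in E_l$ and $\|\mQ_l\dot X_l\|\ge\Delta_l\|\xi_l\|/\kappa$.

The derivative of $\Phi$ is therefore block triangular, and its determinant is at least $\kappa^{-D}\prod_{l=1}^d\Delta_l^{d-l+1}$ in absolute value. Changing variables on each smooth piece and using the chain rule, we get
\begin{equation}\label{eq:s3}
\sum_{l=0}^dh(\mQ_lX_l\mid U,X_{<l})=h(\Phi(\theta')\mid U)\ge h(\theta'\mid U)+\sum_{r=1}^dV_r-D\log\kappa.
\end{equation}

\paragraph{Step 4: bound each term.} The terms $l=0$ and $l=1$ on the left of \eqref{eq:s3} are at most $h_1$. Let $l\ge2$ and $r=l-1$.

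Condition on $(\theta',\theta^l,T)$. The vectors $\kappa^{-1}(\mA^l+\mA')X_j$, $0\le j\le r$, are then independent and identically distributed. Their conditional entropy is at least $h_2-d\log\kappa$. Their $r$th log-volume is at most $V_r$, because the linear map is a contraction. Their differences span $E_l^\perp$, and taking orthogonal complements preserves the invariant measure. Since $X_l$ is a function of $(\theta',\theta^l)$, Lemma~\ref{lm:span} gives
$$h(E_l\mid X_l,\theta^l,T)\ge h(E_l\mid\theta',\theta^l,T)\ge rh_2-dV_r-Cd^2\log(\kappa\Gamma).$$
The pair $(U,X_{<l})$ determines $(F_l,\theta^l,T)$. So Lemma~\ref{lm:sec}, with $s=d-r$ and $Z=(\theta^l,T)$, yields
$$h(\mQ_lX_l\mid U,X_{<l})\le h(X_l\mid F_l,\theta^l,T)\le\frac{d-r}dh_1-\frac rdh_2+V_r+Cd\log(\kappa\Gamma).$$
Sum over $l$ and compare with \eqref{eq:s3}. The finite terms $V_1,\dots,V_{d-1}$ cancel, leaving
$$\frac{d+3}2h_1-\frac{d-1}2h_2\ge h(\theta'\mid U)+V_d-Cd^2\log(\kappa\Gamma).$$
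By Lemma~\ref{lm:proj}, $V_d\ge h_2-Cd\log\Gamma$. Together with \eqref{eq:s1}, this proves the theorem. \qed

\section{Proof of Theorem \ref{th:low}}

We use the \emph{rectangle property} of deterministic two-party protocols: the inputs that produce a given partial transcript form a product set. Hence independent inputs remain independent given the transcript. Let $\Pi_t$ be the transcript of the first $t$ rounds, and let $S_t=B_1+\dots+B_t$.

\subsection{Quadratic losses}
The next lemma gives the first two terms of \eqref{eq:law}. It allows a list of guesses and a small success probability, both of which we need later.

\begin{lemma}\label{lm:quad}
Let two devices hold independent parameters $\theta_i=(b_i,\mA_i)$, uniform on a $\kappa$-admissible pair of boxes. Let the sides of the boxes have length $2^{-\alpha}$ for entries of $b_i$ and $2^{-\gamma_0}$ for entries of $\mA_i$, where $\alpha,\gamma_0\ge0$. Define
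$$g'_t=\min\Big\{\frac{B_t}d,\frac{N\gamma_{t-1}+B_t}{D}\Big\},\qquad\gamma_t=\max\{\gamma_{t-1},g'_t\}.$$
Suppose that, after $k\ge0$ rounds of a randomized protocol, one device lists $K$ points. Suppose also that, with probability at least $1/K$, one of them is within $2^{-\ell}$ of $X=X(\theta_1,\theta_2)$. Then
$$\ell\le\alpha+\sum_{t=1}^kg'_t+(k+1)\Lambda_0,\qquad\Lambda_0=C\log\big(2d\kappa K(1+\alpha+S_k)\big).$$
\end{lemma}
\begin{proof}
Fix the randomness so that the success probability is still at least $1/K$. Let $P$ be the law of the inputs, and let $P^*$ be $P$ conditioned on success. All entropies below are under $P^*$.

The law $P^*$ is uniform on a subset of relative volume at least $1/K$. So any group of input coordinates, given all the others, has entropy at most $\log K$ below its maximum. In particular,
$$h(\theta_2\mid\theta_1)\ge-d\alpha-N\gamma_0-\log K,$$
$$h(X\mid\theta_1)\ge h(b_2\mid\theta_1,\mA_2)-d\log\kappa\ge-d\alpha-\log K-d\log\kappa.$$
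The same bounds hold with the devices exchanged. Given $\theta_i$, the transcript $\Pi_t$ takes at most $2^{S_t}$ values. Hence $h(X\mid\theta_i,\Pi_t)\ge-\Gamma$ for all $t\le k$, where $\Gamma=d(2+\alpha+\log\kappa)+\log K+S_k$.

Measure the progress of the protocol by
$$\psi_t=-\frac1d\min_{i=1,2}h(X\mid\theta_i,\Pi_t),$$
and put $\Lambda_1=C\log(\kappa K\Gamma)$. Then $\psi_0\le\alpha+\Lambda_1$. A device receives at most $B_t$ bits in round $t$, so
\begin{equation}\label{eq:r1}
\psi_t\le\psi_{t-1}+B_t/d.
\end{equation}

Next let $T$ consist of $\Pi_{t-1}$ and the message of device $2$ in round $t$. Each device can compute its own message. So $(\theta_1,T)$ is equivalent to $(\theta_1,\Pi_t)$, while $(\theta_2,T)$ is equivalent to $(\theta_2,\Pi_{t-1})$. We have
$$h(\theta_2\mid T)\ge h(\theta_2\mid\theta_1,T)\ge-d\alpha-N\gamma_0-\log K-S_t.$$
Under $P$, the inputs are independent given $T$. Mutual information is the least divergence from a product law, so
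$$I(\theta_1;\theta_2\mid T)\le\E_{P^*}\mathrm{KL}\big(P^*(\cdot\mid T)\,\|\,P(\cdot\mid T)\big)\le\mathrm{KL}(P^*\|P)\le\log K.$$
Apply Theorem~\ref{th:ent} with $\theta=\theta_1$ and $\theta'=\theta_2$, and repeat the argument with the devices exchanged. As $D=d(d+3)/2$, we obtain
\begin{equation}\label{eq:r2}
\psi_t\le\frac{N\psi_{t-1}+d\alpha+N\gamma_0+S_t}{D}+\Lambda_1.
\end{equation}

Let $\alpha_t=\alpha+g_1'+\dots+g_t'$. Summing the identities $dg'_t+N(\gamma_t-\gamma_{t-1})=B_t$ gives $d\alpha_t+N\gamma_t=d\alpha+N\gamma_0+S_t$. Therefore
$$\alpha_t=\min\Big\{\alpha_{t-1}+\frac{B_t}d,\ \frac{N\alpha_{t-1}+d\alpha+N\gamma_0+S_t}D\Big\}.$$
By \eqref{eq:r1}, \eqref{eq:r2} and induction, $\psi_k\le\alpha_k+(k+1)\Lambda_1$.

Under $P^*$, the point $X$ always lies in one of $K$ balls of radius $2^{-\ell}$ known to the listing device $i$. So $h(X\mid\theta_i,\Pi_k)\le\log K+d(1-\ell)$, which gives $\ell\le\psi_k+1+\log K$. The claim follows.
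\end{proof}

\subsection{Losses with Lipschitz Hessians}\label{app:plant}
It remains to obtain the third term of \eqref{eq:law}, and to show that bits exceeding this cap cannot be saved for later. We do so by hiding fresh quadratic problems in many small cubes, only one of which matters.

Let $K=M^8$, $\eta=M^{-C_1}$ and $\sigma=C_2\log M$. Here $C_1$ is a large absolute constant, and $C_2$ is a large absolute constant chosen after $C_1$. Note that $M\ge4d(k+1)\ge8$ and $S_k\le M$.

Run \eqref{eq:law} from $\bar a_0=a_0+\sigma$ and $\bar c_0=c_0$, with the modified update $\bar a_t=\bar a_{t-1}+\bar g_t+\sigma$. The shifted sequences $(\bar a_t+\sigma,\bar c_t+\sigma,\bar g_t+\sigma)$ satisfy \eqref{eq:law} itself with budgets $B+\sigma d$. By monotonicity,
$$\bar a_k\le\cA_k(a_0+\Lambda,c_0+\Lambda,B+\Lambda d)\qquad\text{for }\Lambda=2\sigma.$$
So it suffices to construct a random problem on which every protocol finds $\bar a_k$ digits with probability at most $\frac14$.

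Call round $t$ \emph{saturated} if $\bar g_t=\bar a_{t-1}$. In such a round,
\begin{equation}\label{eq:sat}
\bar c_t=\bar a_{t-1}\le B_t/d\le M,\qquad\bar a_t-\sigma=2\bar a_{t-1}.
\end{equation}
Let $\tau_1<\dots<\tau_J$ be the saturated rounds among $1,\dots,k$, and put $\tau_0=0$ and $\tau_{J+1}=k+1$. Since $\bar a_0\ge1$, \eqref{eq:sat} gives $2^{J-1}\le M$. For $1\le j\le J+1$, put $r_j=2^{-\bar a_{\tau_j-1}}$.

\paragraph{Step 1: the random problem.} A \emph{level-$j$ piece centered at $z$} is a quadratic
$$\langle b,x-z\rangle+\tfrac12\langle\mA(x-z),x-z\rangle.$$
Its parameters are independent and uniform in intervals centered at $0$. These have length $\eta2^{-\bar a_{\tau_j}+\sigma}$ for $b$ and $\eta2^{-\bar c_{\tau_j}}$ for $\mA$. For $j\ge1$, the two lengths are $\eta r_j^2$ and $\eta r_j$, by \eqref{eq:sat}.

Let $f_i=\|x\|^2$ for $i\ge3$. For $i=1,2$, let $f_i=\|x\|^2+\sum_{j=0}^J\varphi_i^j$, with the following terms.
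\begin{itemize}
\item The function $\varphi_i^0$ is a level-$0$ piece centered at $0$.
\item For $j\ge1$, take a grid of cubes of side $r_j/d$, with an independent uniform shift common to both devices. On each cube that meets the unit ball, $\varphi_i^j$ is a level-$j$ piece centered at the center of the cube, multiplied by a smooth cutoff. Elsewhere $\varphi_i^j=0$.
\end{itemize}
All pieces are independent. Each cutoff vanishes near the boundary of its cube, and equals $1$ at distance at least $w_j=r_j/(dM^2)$ from the boundary. We take it to be a product of one-dimensional cutoffs, so that its derivatives of order $s\le3$ are bounded by $(M^C/r_j)^s$.

For large $C_1$ it follows that
$$\|\nabla^s\varphi_i^j\|\le M^{-6}r_j^{3-s}\qquad(j\ge1,\ s=1,2,3),$$
and the same bounds hold for the uncut pieces on their cubes. Also $r_j\le2^{-a_0}\le2^{-c_0}$ and $J\le k$. Hence $\mI\preceq\nabla^2f_i\preceq3\mI$, and the problem lies in $\cF(a_0,c_0)$ with $x^0=v_i^0=0$ and $\mH_i^0=2\mI$.

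\paragraph{Step 2: the minimizer.} Let $y_0$ minimize $p_0=n\|x\|^2+\varphi_1^0+\varphi_2^0$. For $j\ge1$, let $z_j$ be the center of the level-$j$ cube containing $y_{j-1}$. Let $p_j$ be $p_{j-1}$ plus the two uncut pieces of that cube, and let $y_j$ minimize $p_j$.

Each $p_j$ is a quadratic with Hessian between $\mI$ and $3n\mI$. So $\|y_j-y_{j-1}\|\le2M^{-6}r_j^2$. Consequently $\|y_j\|\le\frac12$ and $\|y_J-y_{j-1}\|<w_j$ for all $j$.

Suppose that each $y_{j-1}$ is at distance at least $2w_j$ from the boundary of its level-$j$ cube. Then $nf=p_J$ near $y_J$, and so $x^*=y_J$. The point $y_{j-1}$ is independent of the level-$j$ shift. Therefore
\begin{equation}\label{eq:core}
\Pr(x^*\ne y_J)\le4dk/M^2\le\tfrac18.
\end{equation}

From now on, fix the shifts and the randomness of the protocol. Messages of the devices $i\ge3$ are functions of the earlier transcript, so we have a deterministic two-party protocol. Let $U_i$ be the collection of all pieces of device $i$. For $0\le j\le J$, let $\epsilon_j$ be the supremum, over $i$ and over lists of $K$ points computed from $(U_i,\Pi_{\tau_{j+1}-1})$, of the probability that some listed point is within $r_{j+1}$ of $y_j$.

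\paragraph{Step 3: the relevant level-$j$ pieces are still unknown after round $\tau_j$.} Let $j\ge1$. Let $Y$ consist of $\Pi_{\tau_j}$ and all pieces of levels below $j$. It determines $z_j$ and $p_{j-1}$. Let $\theta_i^z$ be the parameter of the level-$j$ piece of device $i$ at the center $z$, and let $\upsilon$ be its uniform prior. We claim that
\begin{equation}\label{eq:tv}
\E\,\mathrm{TV}\big(\mathrm{Law}(\theta_i^{z_j}\mid Y),\upsilon\big)\le\epsilon_{j-1}+\sqrt{M/K},
\end{equation}
where $\mathrm{TV}$ is total variation distance.

By symmetry take $i=1$. Let $Y_0$ consist of $\Pi_{\tau_j-1}$ and the pieces of device $1$ of levels below $j$. Let $Y_1$ consist of $Y_0$ and the message of device $1$ in round $\tau_j$. By the rectangle property, $U_1$ and $U_2$ are independent given $Y_0$, and also given $Y_1$. This has two consequences.
\begin{itemize}
\item The center $z_j$ is a function of $(Y_0,U_2)$. So $\pi(z):=\Pr(z_j=z\mid Y_0)$ equals $\Pr(z_j=z\mid Y_1)$.
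\item The variable $Y$ contains $Y_1$ and is a function of $(Y_1,U_2)$. So $U_1$ has the same law given $Y$ as given $Y_1$.
\end{itemize}
The left side of \eqref{eq:tv} is therefore $\E\sum_z\pi(z)\delta_z$, where $\delta_z=\mathrm{TV}(\mathrm{Law}(\theta_1^z\mid Y_1),\upsilon)$.

At most $K$ centers have $\pi(z)\ge1/K$, and device $1$ can list them after round $\tau_j-1$. Since $\|z_j-y_{j-1}\|\le r_j$, these centers contribute at most $\epsilon_{j-1}$.

For the other centers, Pinsker's inequality and the independence of the pieces give
$$\sum_z\E\delta_z^2\le\sum_zI(\theta_1^z;Y_1)\le I\big((\theta_1^z)_z;Y_1\big)\le S_k\le M.$$
The bound by $S_k$ holds because $Y_1$ is determined by the messages of device $1$ together with $U_2$ and the lower-level pieces, and the latter two are jointly independent of $(\theta_1^z)_z$. By the Cauchy--Schwarz inequality, centers with $\pi(z)<1/K$ contribute at most $\sqrt{M/K}$. This proves \eqref{eq:tv}.

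\paragraph{Step 4: reduction to quadratics.} Given $Y$, the inputs $U_1$ and $U_2$ are independent. Consider the following simulation. The variable $Y$ is drawn publicly. Device $i$ receives a fresh $\theta_i\sim\upsilon$, and privately samples $U_i$ conditionally on $Y$ and on $\theta_i^{z_j}=\theta_i$ (arbitrarily where this is undefined). The devices then run the $k'=\tau_{j+1}-1-\tau_j$ rounds that follow round $\tau_j$. By \eqref{eq:tv}, the simulation is within total variation $2\epsilon_{j-1}+2\sqrt{M/K}$ of the true experiment. For $j=0$ we take $Y$ constant, $z_0=0$ and $p_{-1}=n\|x\|^2$, and the simulation is exact.

Fix $Y$, move the origin to $z_j$, and add half of $p_{j-1}$ to the piece of each device. We are then in the setting of Lemma~\ref{lm:quad}, with target $y_j$ and
$$\kappa=3n,\qquad\alpha=\bar a_{\tau_j}-\sigma+\log\tfrac1\eta,\qquad\gamma_0=\bar c_{\tau_j}+\log\tfrac1\eta.$$
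By \eqref{eq:sat} and $a_0\le M$, we have $\alpha\le2M+\log\frac1\eta$. So $\Lambda_0\le C\log M$, with $C$ independent of $C_2$.

None of the $k'$ rounds is saturated, and raising $\gamma_0$ by some amount raises each $g_t'$ by at most that amount. Thus $g'_t\le\bar g_{\tau_j+t}+\log\frac1\eta$. The bound of Lemma~\ref{lm:quad} is then at most
$$\bar a_{\tau_{j+1}-1}-(k'+1)\big(\sigma-\log\tfrac1\eta-\Lambda_0\big),$$
which is less than $\log(1/r_{j+1})$ for large $C_2$. So every list succeeds in the simulation with probability less than $1/K$. We conclude that
$$\epsilon_0\le1/K,\qquad\epsilon_j\le2\epsilon_{j-1}+3\sqrt{M/K}.$$
Hence $\epsilon_J\le3\cdot2^{J+1}\sqrt{M/K}\le12M^{-5/2}<\frac18$.

Device $1$ can compute the output $x^k$, and $r_{J+1}=2^{-\bar a_k}$. Averaging over the shifts and the randomness, and using \eqref{eq:core}, we get $\Pr(\|x^k-x^*\|\le2^{-\bar a_k})\le\frac14$. \qed

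\section{Proofs of Results from Section \ref{sec:triangle}}

\subsection{Proof of Corollary \ref{cor:fixed}}
\emph{Upper bound.} Apply Theorem~\ref{th:up} with $a_0=1$, $c_0=0$ and the constant budget $B=m\ell-\lambda d=(1-o(1))m\ell$. Here $c_t=g_t\le B/d$ for all $t\ge1$, so the first term of \eqref{eq:law} can be dropped.

While $a_{t-1}\le B/D$, the accuracy doubles. So $a_{t_1}\ge B/D$ for some $t_1\le\log\ell+2$. Put $\chi_j=\frac BD\sum_{s=0}^{j-1}(N/D)^s$. By induction, $g_{t_1+j}\ge\chi_j$ for $j\ge1$. Indeed, the middle term of \eqref{eq:law} is at least $\chi_j$, and the last is at least $B/D+\chi_{j-1}\ge\chi_j$. For $j=O(\sqrt d)$ we get
$$a_{t_1+j}\ge\frac{Bj^2}{2D}\Big(\frac ND\Big)^j=(1-o(1))\frac{m\ell j^2}{d^2}.$$
So $j=(1+o(1))d/\sqrt m+1$ further rounds suffice.

\emph{Lower bound.} Suppose that $k$ rounds suffice. We may assume $k\le\ell$, so $\Lambda=O(\log\ell)$. By Theorem~\ref{th:low}, the recursion \eqref{eq:law} reaches $a_k\ge\ell$ from $a_0=\lambda+1+\Lambda$ and $c_0=\lambda+\Lambda$, with the budget $B=m\ell+\Lambda d=(1+o(1))m\ell$.

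Let $t_0=\max\{0,\lfloor\log\frac{B}{4Na_0}\rfloor\}$. Then
$$t_0\ge\log\ell-2\log(d/\sqrt m)-O(\log\log\ell).$$
Since $a_t\le2^ta_0$, we have $c_{t_0}\le a_{t_0}\le a_0+\frac B{4N}<\ell$. So $j=k-t_0$ is positive. Also $g_t\le c_t\le c_{t-1}+B/N$, and therefore
$$\ell\le a_{t_0+j}\le(j+1)a_0+(j+1)^2\frac B{2N}.$$
If $j\le\sqrt d$, the first term is $o(\ell)$, which forces $j+1\ge(1-o(1))d/\sqrt m$. If $j>\sqrt d$, this bound holds because $m\ge d$. Adding the bounds on $t_0$ and $j$ proves the claim. \qed

\subsection{Proof of Corollary \ref{cor:order}}
Put $u=1-1/p$, so that $m(p)=u(d+Nu)$.

Let $p\le2$ and $m>m(p)$. For $a_0=\ell_0$, $c_0=u\ell_0$ and $B_t=m(p)\ell_0p^t$, the solution of \eqref{eq:law} is $g_t=c_t=u\ell_0p^t$ and $a_t=\ell_0p^t$. Choose $\ell_0$ with $(m-m(p))\ell_0\ge\lambda d$ and apply Theorem~\ref{th:up}.

Conversely, let order $p$ be attainable with $m$ floats. Let $k\to\infty$ with everything else fixed, so that $\Lambda=O(k)$. By Theorem~\ref{th:low}, the recursion \eqref{eq:law} with the shifted parameters satisfies $a_k\ge\ell_0p^k$. Since $a_k\le2^k\cdot O(k)$, we get $p\le2$.

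Next, sum the second relation in \eqref{eq:basic} and use $c_t\ge a_t-a_{t-1}$. This gives
$$Da_t\le Na_{t-1}+\frac{m\ell_0p^t}u+O(k^2)\qquad(t\le k).$$
The sequence $\frac m{m(p)}\ell_0p^t$ satisfies this relation with equality and without the error term. As $N<D$, it follows that $a_k\le\frac m{m(p)}\ell_0p^k+O(k^2)$. Hence $m\ge m(p)$. \qed

\section{Limitations}
\begin{itemize}
\item The two bounds differ by $O(\log M)$ bits per coordinate. They do not determine the optimal rate when messages have only $O(d\log M)$ bits.
\item The theory is local. We do not address the cost of reaching a neighborhood of $x^*$, or whether our one-time initialization cost is optimal for ill-conditioned problems.
\item All devices take part in every round, with the same budget. We do not treat partial participation or messages consisting of exact real numbers.
\item The lower bound is a worst-case statement, and structured Hessians may be cheaper to learn. We report no experiments.
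\end{itemize}

\end{document}
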